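# A quartic sample size law for lasso problems with zero-sum constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed for the first maximal violating pair of a zero-sum lasso problem to consist of two relevant variables, whatever the $s$-sparse vector of regression coefficients. This property is equivalent to recovery of all $s$-sparse sign patterns. When $n$ variables are split into $r$ groups of size $q\ge3$, each with its own zero-sum constraint, the answer for the best possible design is of order $\min\{n,\ rs^2,\ q^2s^2,\ s^4\}$. We give a formula for unequal groups as well. The bounds match up to a constant when $n$ is polynomial in $s$, and up to a factor $\log n$ in general. In particular, correctly specified constraints can raise the sample size from quadratic to quartic in $s$. With one constraint, the question turns out to be the problem of Naszódi, Szilágyi and Weiner on Erdős-antipodal sets of rank $k$. We determine the exponential growth rate of these sets up to a factor $\log k$.

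## 1. Introduction

Our object of study is the problem

$$
\begin{aligned}
&\min\ \tfrac12\|Ax-y\|^2+\lambda\|x\|_1\\
&\sum_{i\in G_g}x_i=0,\qquad g=1,\dots,r,
\end{aligned}
\tag{1}
$$

with $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and $\lambda>0$. The *groups* $G_1,\dots,G_r$ form a partition of $\{1,\dots,n\}$. We assume that their sizes $q_g$ are at least $3$, since a group of two amounts to one unconstrained variable.

Problem (1) comes from the log-contrast model for compositional data [1], where $A$ contains logarithms of proportions. The case $r=1$ was introduced in [13] and is equivalent to a lasso on all pairwise log-ratios [3]. The case $r>1$ was introduced in [16] for subcompositions, such as the bacterial species within each genus. Adding one vector to all the columns of a group does not change (1). Every real matrix is therefore equivalent to a matrix of log-proportions, and we put no restriction on $A$.

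The decomposition method of Cristofari [5], designed for $r=1$, uses *maximal violating pairs*. At the origin, such a pair consists of a largest and a smallest entry of $A^Ty$. It also determines the value $\lambda_{\max}$ below which the solution becomes non-zero. With several groups, the corresponding pair maximizes $(A^Ty)_i-(A^Ty)_l$ over indices in the same group. We ask when this first pair can be trusted:

*What is the least number of samples $m^*$ for which some design has a first maximal violating pair inside the support of $\bar x$, whenever $y=A\bar x$ and $\bar x\neq0$ is feasible with at most $s$ non-zero entries?*

As we show below, $m^*$ is also the least number of samples for which (1) can recover every feasible $s$-sparse sign pattern.

Without constraints, correct selection is governed by the exact recovery and irrepresentable conditions [11, 17, 18, 20]. They hold for all supports of size $s$ when the columns are unit vectors with inner products less than $1/(2s-1)$ in modulus, so $O(s^2\log n)$ samples suffice. Obstructions to uniform greedy selection were found in [15] for random Fourier designs. A quadratic lower bound was recently proved in [4] for designs with an $\ell_\infty$ restricted isometry property. For (1) with $r=1$, sign consistency was proved in [13] under an irrepresentable condition. We know of no published bound on how many samples such conditions require under zero-sum constraints.

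Here we determine $m^*$ for every partition. For $s\ge3$, define

$$
W(t)=\sum_{g:\,q_g\ge t}\min\{q_g,s^2\},\qquad
\Phi=\max_{t=3,\dots,s}\ \min\{s^2t^2,\ W(t)\},\qquad
\Lambda=\min\Bigl\{\log n,\ \Bigl\lceil\frac{\log n}{\log s}\Bigr\rceil^2\Bigr\}.
\tag{2}
$$

Our main result is that, for absolute constants $c,C>0$,

$$c\,\Phi\le m^*\le C\,\Phi\,\Lambda .$$

The factor $\Lambda$ is bounded when $n$ is polynomial in $s$. One group gives $\Phi=\min\{n,s^2\}$, whereas $\sqrt n$ groups of size $\sqrt n$ give $\Phi=\min\{n,s^4\}$. The lower bound assumes no randomness, normalization or eigenvalue condition, so no preconditioning of the data can avoid it.

The proof of the lower bound has two parts. The first extracts $q_g-1$ vectors with correlations $O(1/s)$ from each group, even if the columns are strongly correlated and of very different lengths. The second shows that a sparse signal is damped by a factor of order $\min\{q_g,s\}$ on any group $G_g$ that it does not involve. This damping has no counterpart in the unconstrained lasso, and it produces the fourth power.

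The first part also answers a question in discrete geometry. For $r=1$, the columns of the designs in question form *Erdős-antipodal sets of rank* $k=s-1$, whose maximum size was asked for in [14]. The upper bound available there is $k(1+1/k)^m$. We show that the true exponent is $m/k^2$, up to a factor $\log k$.

Section 2 relates the first pair to sign recovery. Section 3 constructs the designs, and Section 4 proves the lower bounds. Section 5 treats antipodal sets, and Section 6 contains final comments. Known facts on almost orthogonal vectors are collected in Appendix A.

## 2. Preliminaries and selection results

### 2.1 Notation

We write $A^i$ for the $i$th column of $A$, $e_i$ for the $i$th coordinate vector and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, which may change from line to line. The *coherence* of a family of non-zero vectors is the largest absolute cosine between two of them. We set

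$$t_g=\min\{q_g,s\}.$$

A *difference* of $G_g$ is a vector $A^i-A^l$ with distinct $i,l\in G_g$.

Let $F$ be the feasible subspace of (1). For an index set $S$ and $\eta\in\mathbb R^m$, let

$$V_S=\{Ax:\ x\in F,\ \operatorname{supp}x\subseteq S\},\qquad \eta(i)=\eta^TA^i,$$

$$\omega_S(\eta)=\max\{\eta(i)-\eta(l):\ i,l\in S\text{ in the same group}\}.$$

We put $\omega_\emptyset=0$ and $\omega=\omega_{\{1,\dots,n\}}$. Each $\omega_S$ is a seminorm. The maximal violating pairs at the origin are the pairs attaining $\omega(y)$.

We say that $\eta$ *interpolates* $z\in\mathbb R^S$ if $\eta(i)-\eta(l)=z_i-z_l$ whenever $i,l\in S$ lie in the same group.

### 2.2 Optimality conditions

The following lemma is the version of [5, Theorem 2.2] for several groups. It holds for groups of any size.

**Lemma 2.1.** *Let $x\in F$ and $\eta=y-Ax$. Then $x$ is optimal for (1) if and only if $\omega(\eta)\le2\lambda$ and $\eta$ interpolates $\lambda\operatorname{sign}(x)$ on $\operatorname{supp}x$.*

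*Proof.* The KKT conditions ask for scalars $\mu_g$ such that, for $i\in G_g$, we have $|\eta(i)+\mu_g|\le\lambda$, with $\eta(i)+\mu_g=\lambda\operatorname{sign}(x_i)$ if $x_i\ne0$. They imply both stated conditions.

Conversely, $\omega(\eta)\le2\lambda$ allows us to choose $\mu_g$ with $|\eta(i)+\mu_g|\le\lambda$ on $G_g$. A group that meets $\operatorname{supp}x$ contains entries of both signs. Interpolation then forces the values $\pm\lambda$ on the support. ∎

### 2.3 Faithful designs

We call $A$ *$s$-faithful* if, for every non-zero $\bar x\in F$ with at most $s$ non-zero entries, the response $y=A\bar x$ is non-zero and some pair attaining $\omega(y)$ lies in $\operatorname{supp}\bar x$. If all such pairs lie in the support, we call $A$ *strictly $s$-faithful*. The number $m^*$ is the least number of rows of an $s$-faithful matrix.

Equivalently, $A$ is $s$-faithful if it annihilates no non-zero $s$-sparse vector of $F$ and

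$$
\omega(\eta)=\omega_S(\eta)\qquad\text{for all }|S|\le s,\ \eta\in V_S.
\tag{3}
$$

Faithfulness is preserved when columns are deleted.

We will often interpolate. Suppose that $A$ is injective on the vectors of $F$ supported in $S$. Then *every $z\in\mathbb R^S$ is interpolated by exactly one $\eta\in V_S$*. Indeed, an element of $V_S$ that interpolates $0$ is orthogonal to $V_S$, so it vanishes. Existence follows because $\dim V_S$ is $|S|$ minus the number of groups meeting $S$.

The next theorem parallels the link between greedy selection and $\ell_1$ recovery in the unconstrained case [11, 17].

**Theorem 2.2.** *The following conditions are equivalent:*

*(a) $A$ is $s$-faithful;*

*(b) for every $s$-sparse $\bar x\in F$, there is $\lambda>0$ such that (1), with $y=A\bar x$, has an optimal solution with the same sign vector as $\bar x$.*

*Proof.*

- (a) ⇒ (b). Let $S=\operatorname{supp}\bar x$, and let $x^*$ solve (1) restricted to the columns in $S$. Its residual $\eta=A(\bar x-x^*)$ lies in $V_S$. By Lemma 2.1 and (3), $\omega(\eta)=\omega_S(\eta)\le2\lambda$, so $x^*$ solves the full problem. Comparing objective values gives $\frac12\|A(\bar x-x^*)\|^2\le\lambda\|\bar x\|_1$. By injectivity, $x^*\to\bar x$ as $\lambda\to0$, and the signs eventually agree.

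- (b) ⇒ (a). If $A\bar x=0$, the only optimal solution is $0$, so (b) forces $\bar x=0$. Now let $\eta=Ax$, where $x\in F$ is non-zero with support $S$ and $|S|\le s$. Then $\omega_S(\eta)>0$, and we rescale so that $\omega_S(\eta)=2$. Thus $\eta$ interpolates a vector of $[-1,1]^S$.

  Call $\sigma\in\{\pm1\}^S$ *mixed* if it takes both signs on every group meeting $S$. On one such group, any vector with entries in $[-1,1]$ is a convex combination of sign vectors. Up to an additive constant, a constant sign vector is the average of a non-constant one and its opposite. Taking products over the groups, we see that $\eta$ interpolates a convex combination of mixed vectors. Hence $\eta$ is a convex combination of their interpolants $\eta_\sigma\in V_S$.

  Each mixed $\sigma$ is the sign vector of some $\bar x\in F$ with support $S$. With $x^*$ and $\lambda$ given by (b), Lemma 2.1 shows that $\eta_\sigma=A(\bar x-x^*)/\lambda$ and $\omega(\eta_\sigma)\le2$. By convexity, $\omega(\eta)\le2=\omega_S(\eta)$. ∎

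Faithfulness also governs recovery under noise. Part (i) below uses the symmetry argument of [18, 20].

**Proposition 2.3.** *Let $y=A\bar x+\varepsilon$.*

*(i) If $A$ is not $s$-faithful, there is an $s$-sparse $\bar x\in F$ with the following property. For any noise such that $\varepsilon$ and $-\varepsilon$ have the same law, the probability that some $\lambda>0$ yields an optimal solution with the signs of $\bar x$ is at most $1/2$.*

*(ii) If $A$ is strictly $s$-faithful and $\bar x\in F$ is $s$-sparse, then (1) has a unique optimal solution, with the signs of $\bar x$, whenever $\lambda$ and $\|\varepsilon\|/\lambda$ are small enough.*

*Proof.* (i) Take $\bar x$ violating Theorem 2.2(b). Suppose that both $\varepsilon$ and $-\varepsilon$ yield the right signs, with solutions $x',x''$ and parameters $\lambda',\lambda''$. By Lemma 2.1, $(x'+x'')/2$ is optimal for $y=A\bar x$ and $\lambda=(\lambda'+\lambda'')/2$, which is a contradiction. So the set of successful noise vectors is disjoint from its opposite.

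(ii) The case $\bar x=0$ follows from Lemma 2.1, so let $S=\operatorname{supp}\bar x$ be non-empty. Let $\eta\in V_S$ interpolate $\operatorname{sign}(\bar x)$. Then $\omega(\eta)=2$, and only pairs in $S$ attain this value. Write $\varepsilon=\varepsilon'+\varepsilon''$ with $\varepsilon'\in V_S$ and $\varepsilon''\perp V_S$. Define $x^*\in F$, supported in $S$, by $Ax^*=A\bar x+\varepsilon'-\lambda\eta$.

Under the smallness assumptions, $x^*$ has the signs of $\bar x$. Its residual $\lambda\eta+\varepsilon''$ satisfies Lemma 2.1, and only pairs in $S$ attain the value $2\lambda$. All optimal solutions have the same residual, so by Lemma 2.1 they are all supported in $S$. Injectivity gives uniqueness. ∎

We finish the section with the geometric meaning of (3) inside one group.

**Lemma 2.4.** *Let $A$ be $s$-faithful, and let $S\subseteq G_g$ with $1\le|S|\le s$. The points $A^i$, $i\in S$, are affinely independent. For every $l\in G_g$, the orthogonal projection of $A^l$ onto their affine hull lies in their convex hull.*

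*Proof.* Independence is part of the definition. For $i\in S$, let $\xi\in V_S$ interpolate $e_i$. The $i$th barycentric coordinate of the projection of $A^l$ is $1+\xi(l)-\xi(i)$. It is non-negative because $\omega(\xi)=\omega_S(\xi)\le1$. ∎

## 3. The construction

We first give a sufficient condition. It is more demanding between groups than within them.

**Lemma 3.1.** *Let the columns of $A$ be unit vectors. Suppose that, for all $g$, all $i\in G_g$ and all $l\ne i$,*

$$
|(A^i)^TA^l|\le
\begin{cases}
1/(13s),& l\in G_g,\\
1/(13s\,t_g),& l\notin G_g.
\end{cases}
$$

*Then $A$ is strictly $s$-faithful. For $r=1$, coherence at most $1/(4(s-1))$ is enough.*

*Proof.* Let $x\in F$ have support $S$, with $|S|\le s$ and $\|x\|_\infty=1$, and put $\eta=Ax$. Let $P_g$ be the sum of the positive entries of $x$ in $G_g$. For $i\in G_g$,

$$|\eta(i)-x_i|\le\min\Bigl\{\frac1{13},\ \frac{2P_g+1}{13\,t_g}\Bigr\}.$$

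Hence $\omega_S(\eta)\ge11/13$, and in particular $\eta\ne0$.

If $P_g<1/4$, then $\omega_{G_g}(\eta)\le1/2+2/13<11/13$. So $G_g$ contains no maximal pair.

If $P_g\ge1/4$, the error above is at most $6P_g/(13t_g)<P_g/(2t_g)$. Since $|S\cap G_g|\le t_g$, the vector $x$ has an entry at least $P_g/t_g$ and an entry at most $-P_g/t_g$ in this group. So the maximum and the minimum of $\eta(\cdot)$ on $G_g$ are attained only in $S$.

For $r=1$, there are entries of both signs with modulus at least $P_1/(s-1)$. The error at $i$ is at most $(2P_1-|x_i|)/(4(s-1))$, and the same comparison applies. ∎

There are two ways to meet the condition between groups. We can give a group its own subspace, or we can place many groups in a common subspace at low coherence. The first is cheaper for large groups and the second for small ones.

**Proposition 3.2.** *For every partition and every $s\ge3$, there is a strictly $s$-faithful matrix with at most $C\Phi\Lambda$ rows.*

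*Proof.* By Lemma A.1, for $\delta\le1/s$ there are $n$ unit vectors with coherence at most $\delta$ in dimension at most $C\Lambda/\delta^2$.

Let $\tau$ be the largest $t\in\{3,\dots,s\}$ with $s^2t^2\le W(t)$, and let $\tau=2$ if there is none. If $\tau=s$, then $\Phi=s^4$, and we choose all columns with coherence at most $1/(13s^2)$.

Suppose that $\tau<s$. We use mutually orthogonal subspaces. If $\tau\ge3$, the groups with $q_g\le\tau$ share one subspace, with coherence at most $1/(13s\tau)$. Its dimension is at most $Cs^2\tau^2\Lambda\le C\Phi\Lambda$.

Every other group receives its own subspace. We take its columns either orthonormal or with coherence at most $1/(13s)$, whichever needs fewer dimensions. These subspaces have total dimension at most $C\Lambda W(\tau+1)$. Since $W(\tau+1)<s^2(\tau+1)^2$, we have $W(\tau+1)\le\Phi$.

In all cases, Lemma 3.1 applies. ∎

## 4. Lower bound analysis

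In Subsections 4.1 and 4.2, $A$ is an $s$-faithful matrix and $s\ge5$. Its columns need not be almost orthogonal. We will instead build $n-r$ combinations of them that are almost orthogonal on average.

### 4.1 Correlations within a group

**Proposition 4.1.** *For every group $G_g$ there are $q_g-1$ non-zero vectors with coherence at most $4/(s-1)$. Each of them can be written as $u=\sum_lc_lb_l$, where the $b_l$ are differences of $G_g$ and*

$$
c_l\ge0,\qquad \sum_lc_l=\|u\|^2,\qquad \sum_lc_l\|b_l\|^2\le2.
\tag{4}
$$

*Proof.* Choose any index of the group and call it $1$. Number the others $2,\dots,q_g$ so that $\|A^j-A^1\|$ is non-decreasing in $j$. Fix $j\ge2$ and put $b_l=A^j-A^l$ for $l<j$.

Let $N\subseteq\{1,\dots,j-1\}$ with $1\le|N|\le s-1$. Let $\rho$ be $A^j$ minus its projection onto the affine hull of $\{A^l:l\in N\}$. By Lemma 2.4, $\rho$ is a non-zero convex combination of the $b_l$, $l\in N$. Set $u_N=\rho/\|\rho\|^2$. Then

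$$u_N=\sum_{l\in N}c_lb_l,\qquad c_l\ge0,\qquad\sum_{l\in N}c_l=\|u_N\|^2,\qquad u_N^Tb_l=1\quad(l\in N).$$

The last relations determine $u_N$ within $\operatorname{span}\{b_l:l\in N\}$. So, if $N\subseteq N'$, then $u_N$ is the orthogonal projection of $u_{N'}$ onto this span.

The numbering gives $\|b_1-b_l\|\le\|b_1\|$, that is, $\|b_l\|^2\le2b_l^Tb_1$. By (3),

$$\sum_{l\in N}c_l\|b_l\|^2\le2u_N^Tb_1\le2\,\omega(u_N)=2\,\omega_{N\cup\{j\}}(u_N)=2.$$

Thus $u_N$ satisfies (4), and the Cauchy–Schwarz inequality gives

$$
\sum_{l\in N}c_l\|b_l\|\le\sqrt2\,\|u_N\|.
\tag{5}
$$

Now choose $N_j$ maximizing $\|u_N\|$ among the sets with $1\le|N|\le s-3$, and put $u^j=u_{N_j}$. We claim that

$$
|(u^j)^T(A^a-A^{a'})|\le\frac{2\sqrt2}{s-1}\,\|u^j\|\,\|A^a-A^{a'}\|\qquad\text{for all }a,a'<j.
\tag{6}
$$

Let $N'=N_j\cup\{a,a'\}$ and $d=\max\{|N'|-(s-3),0\}\le2$. Obtain $N''$ from $N'$ by removing the $d$ indices with the smallest values of $c_l\|b_l\|$ in the expansion of $u_{N'}$. Since $d/|N'|\le2/(s-1)$, inequality (5) shows that the removed terms have total length at most $2\sqrt2\,\|u_{N'}\|/(s-1)$. This also bounds the distance from $u_{N'}$ to its projection $u_{N''}$. By the choice of $N_j$,

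$$\|u_{N'}\|^2-\|u^j\|^2\le\|u_{N'}\|^2-\|u_{N''}\|^2\le\frac{8}{(s-1)^2}\|u_{N'}\|^2.$$

Since $u^j$ is a projection of $u_{N'}$, the sine of the angle between them is at most $2\sqrt2/(s-1)$. Moreover, $u_{N'}$ is orthogonal to $A^a-A^{a'}$. This proves (6).

Finally, let $2\le i<j$. The vector $u^i$ is a combination of differences of columns with indices smaller than $j$. Applying (6) to each term and then (5) to $u^i$, we obtain

$$|(u^j)^Tu^i|\le\frac{4}{s-1}\|u^j\|\,\|u^i\|.\qquad∎$$

**Remark 1.** In Fiedler's correspondence between non-obtuse simplices and electrical networks [10], the $c_l$ are conductances and the $\|b_l\|^2$ are effective resistances. The last inequality in (4) says that vertex $j$ has non-negative resistance curvature in the sense of [8]. The numbering by distance from $A^1$ is what guarantees this.

### 4.2 Correlations between groups

The next lemma is the damping property. To see why it should hold, consider a signal that contrasts one variable with the average of $t$ others in its group. Those others have coefficients of size $1/t$. An interference of that size from other groups is then enough to put an irrelevant variable into the maximal pair.

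**Lemma 4.2.** *Let $T$ be disjoint from $G_g$, with $|T|\le s/2$. Then, for every $\eta\in V_T$,*

$$\omega_{G_g}(\eta)\le\min\Bigl\{\frac23,\ \frac4{t_g}\Bigr\}\,\omega(\eta).$$

*Proof.* We may assume that $\omega(\eta)=\omega_T(\eta)=1$. Fix $U\subseteq G_g$ with $|U|=\min\{q_g,\lceil s/2\rceil\}$. Let $j$ maximize $\eta(\cdot)$ on $G_g$, and put $d_l=\eta(j)-\eta(l)$. We first prove that

$$
\sum_{l\in U}d_l\le1.
\tag{7}
$$

Let $N=\{l\in U:d_l>0\}$, which we may assume non-empty, and let $S=N\cup T$. Then $|S|\le s$. For $l\in N$, let $\xi_l\in V_S$ interpolate $e_l$, and set $w_l=1+\xi_l(j)-\xi_l(l)$. For $l,l'\in N$ we have

$$\xi_l(j)-\xi_l(l')=w_l-(e_l)_{l'}.$$

The vector $\sum_{l\in N}\xi_l$ interpolates a vector that is constant on each group, so it is zero. Hence $\sum_{l\in N}w_l=1$. Also, (3) gives $1-w_l\le\omega(\xi_l)\le1$, so $w_l\ge0$.

Define

$$\zeta=\eta+\sum_{l\in N}d_l\xi_l\in V_S,\qquad\beta=\sum_{l\in N}d_lw_l>0.$$

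For every $l'\in N$, we have $\zeta(j)-\zeta(l')=d_{l'}+\beta-d_{l'}=\beta$. So $\zeta(\cdot)$ is constant on $N$. On $T$, it has the same within-group differences as $\eta(\cdot)$. It follows that $\omega_S(\xi_l-\zeta)\le1$ for every $l\in N$. Using (3) at the pair $(l,j)$, we get

$$1-w_l+\beta=(\xi_l-\zeta)(l)-(\xi_l-\zeta)(j)\le1.$$

Thus $w_l\ge\beta$ for all $l\in N$. Therefore $\beta\ge\beta\sum_{l\in N}d_l$, which proves (7).

Adding (7) to the same inequality for $-\eta$ gives $|U|\,\omega_{G_g}(\eta)\le2$. The result follows because $|U|\ge\max\{3,t_g/2\}$. ∎

Interference from many groups can be made to add up. Put $k=\lfloor s/4\rfloor$, so that $k\ge s/7$.

**Lemma 4.3.** *Let $b$ be a difference of $G_g$. Let $H$ be a set of at most $k$ group indices other than $g$, and let $b_h$ be a difference of $G_h$ for each $h\in H$. Then*

$$\sum_{h\in H}\frac{|b^Tb_h|}{\|b_h\|^2}\le\frac{12}{t_g}.$$

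*Proof.* Changing signs, we may assume that $b^Tb_h\ge0$ for all $h$. For $I\subseteq H$, let $\eta_I=\sum_{h\in I}b_h/\|b_h\|^2$, and let $M=\max_{I\subseteq H}\omega(\eta_I)$.

For non-empty $I$, the vector $\eta_I$ involves two columns from each group indexed by $I$, and at most $s/2$ columns in all. By (3), there is $h\in I$ with $\omega(\eta_I)=|\eta_I^Tb_h|$. Lemma 4.2 then gives

$$\omega(\eta_I)\le1+\omega_{G_h}(\eta_{I\setminus\{h\}})\le1+\tfrac23M.$$

Hence $M\le3$. The sum in the statement equals $\eta_H^Tb$, and Lemma 4.2 bounds it by $4M/t_g$. ∎

We can now combine the two kinds of correlation.

**Proposition 4.4.** *With $a_g=q_g/t_g$, we have*

$$
(n-r)^2\le m\Bigl[\,n-r+C\sum_ga_g^2+\frac{C}{s^2}\Bigl(\sum_ga_g\Bigr)^2\Bigr].
\tag{8}
$$

*Proof.* Let $\mathcal U_g$ be the family given by Proposition 4.1 for $G_g$. There are $n-r$ vectors in total. By (A.1), it suffices to bound the sum of their squared cosines, over ordered pairs, by the bracket in (8).

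The diagonal contributes $n-r$. Distinct vectors from the same group contribute at most $16\sum_gq_g^2/(s-1)^2\le25\sum_ga_g^2$.

For $u\in\mathcal U_g$ and $h\ne g$, define

$$\kappa_u(h)=\max\Bigl\{\frac{|u^Tb|}{\|u\|^2\|b\|^2}:\ b\text{ a difference of }G_h\Bigr\}.$$

By (4), $u/\|u\|^2$ is a convex combination of differences of $G_g$. So Lemma 4.3 shows that any $k$ or fewer of the numbers $\kappa_u(h)$ have sum at most $12/t_g$.

Let $v\in\mathcal U_h$. Expanding $v$ as in (4) gives $|u^Tv|\le2\kappa_u(h)\|u\|^2$. By symmetry, $|u^Tv|\le2\kappa_v(g)\|v\|^2$. Multiplying these inequalities removes the unknown scales:

$$
\cos^2(u,v)\le4\,\kappa_u(h)\,\kappa_v(g).
\tag{9}
$$

Set

$$\alpha_{gh}=\frac1{12a_g}\sum_{u\in\mathcal U_g}\kappa_u(h),\qquad p_{gh}=\max\{\alpha_{gh}-1/k,\ 0\}.$$

For fixed $g$, any $k$ or fewer of the $\alpha_{gh}$ have sum at most $1$. So fewer than $k$ of them exceed $1/k$, and $\sum_hp_{gh}\le1$. By (9), the pairs from different groups contribute at most $576$ times

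$$
\sum_{g\ne h}a_ga_h\alpha_{gh}\alpha_{hg}
\le\sum_{g\ne h}(a_gp_{gh})(a_hp_{hg})
+\frac2k\sum_{g\ne h}a_ga_hp_{gh}
+\frac1{k^2}\Bigl(\sum_ga_g\Bigr)^2 .
$$

The first term on the right is at most $\sum_{g\ne h}a_g^2p_{gh}^2\le\sum_ga_g^2$. The second is at most

$$\frac2k\Bigl(\max_ha_h\Bigr)\sum_ga_g\le\sum_ga_g^2+\frac1{k^2}\Bigl(\sum_ga_g\Bigr)^2.$$

Since $k\ge s/7$, inequality (8) follows. ∎

### 4.3 The minimum number of samples

We now prove the main result.

**Theorem 4.5.** *For every $s\ge3$ and every partition into groups of size at least $3$,*

$$c\,\Phi\le m^*\le C\,\Phi\,\Lambda,$$

*where $\Phi$ and $\Lambda$ are defined in (2). The upper bound is attained by a strictly $s$-faithful design.*

*Proof.* The upper bound is Proposition 3.2. For $s\le4$, the lower bound holds because $\Phi\le256$ and $m^*\ge1$.

Let $s\ge5$, let $A$ be $s$-faithful, and fix $t\in\{3,\dots,s\}$ with $W=W(t)>0$. Delete the groups of size less than $t$, and keep $\min\{q_g,s^2\}$ columns from each remaining group. The reduced design is $s$-faithful, and its parameters satisfy

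$$n=W,\qquad n-r\ge\tfrac23W,\qquad t_g\ge t,\qquad q_g\le t_g^2.$$

In particular, $\sum_ga_g^2\le W$ and $\sum_ga_g\le W/t$. So (8) gives

$$W^2\le Cm\Bigl(W+\frac{W^2}{s^2t^2}\Bigr),$$

that is, $m\ge c\min\{W,s^2t^2\}$. We conclude by maximizing over $t$. ∎

By Proposition 2.3, every design with fewer than $c\Phi$ rows misses some $s$-sparse sign pattern with probability at least $1/2$. This holds for any symmetric noise and any tuning of $\lambda$.

For equal groups, (8) also gives the leading constant below the threshold.

**Corollary 4.6.** *Suppose that all groups have size $q$, and let $t=\min\{q,s\}$. Then*

$$\Phi=\min\{n,\ rs^2,\ q^2s^2,\ s^4\}.$$

*Moreover, if $q\to\infty$, $q=o(s^2)$ and $n=o(s^2t^2)$, then $m^*/n\to1$.*

*Proof.* The maximum in (2) is attained at $\min\{q,s\}$, which gives the formula. From (8) and $n-r\ge2n/3$, we obtain

$$m^*\ge\frac{n-r}{1+Cq/t^2+Cn/(s^2t^2)}.$$

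Under the stated assumptions, $r=o(n)$ and the denominator tends to $1$. Also $m^*\le n$, since the identity matrix satisfies Lemma 3.1. ∎

For example, with groups of size $s$, asymptotically one sample per variable is needed as long as $n=o(s^4)$.

The factor $\Lambda$ cannot be removed when $n$ is much larger than $s$.

**Proposition 4.7.** *Let $s\ge120$ and $3\le t\le s$. If $R\ge s^5$ groups have size at least $t$, then*

$$m^*\ge c\,s^2t^2\,\frac{\log R}{\log s}.$$

*Proof.* Take an $s$-faithful design and one difference $b_g$ from each of these groups. Say that $g$ points to $h\ne g$ if $|b_g^Tb_h|/\|b_h\|^2>12/(tk)$. By Lemma 4.3, each $g$ points to at most $k-1$ indices.

The underlying undirected graph has average degree at most $2k-2$. By Turán's theorem, it has an independent set of size at least $R/(2k-1)\ge R/s\ge R^{4/5}\ge s^4$. For $g\ne h$ in this set, multiplying the two inequalities gives

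$$|\cos(b_g,b_h)|\le\frac{12}{tk}\le\frac{84}{st}<\frac14 .$$

Theorem A.2, with $\delta=84/(st)$, completes the proof. ∎

## 5. Antipodality results

In this section, $k$ denotes an arbitrary positive integer. Following [14], a set $X\subset\mathbb R^m$ is *Erdős-antipodal of rank $k$* if any $k+1$ of its points span a $k$-simplex, and the orthogonal projection onto their affine hull maps $X$ into that simplex. Let $E(m,k)$ be the maximum size of such a set.

Rank $1$ means that no three points form an obtuse angle. In this case $E(m,1)=2^m$ [6], and at least half of this size can be reached with acute angles only [12]. The problem for higher rank is posed in [14, Section 1.1]. The results of that paper, proved for a weaker affine notion, give $E(m,k)\le k(1+1/k)^m$.

Let $L(m,\delta)$ be the maximum number of unit vectors in $\mathbb R^m$ with coherence at most $\delta$. The next theorem reduces $E$ to this classical quantity.

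**Theorem 5.1.** *For $5\le k\le m$,*

$$L\Bigl(m,\frac1{4k}\Bigr)\le E(m,k)\le L\Bigl(m,\frac4k\Bigr)+1.$$

*Proof.* Take $r=1$ and $s=k+1$. The lower bound follows from Lemmas 3.1 and 2.4.

For the upper bound, let the columns of $A$ form an Erdős-antipodal set of rank $k$. Since $L(m,4/k)\ge m\ge k$, we may assume that $n\ge k+2$.

Any $k+2$ of the points are affinely independent. Otherwise, each would lie in the affine hull of the other $k+1$, hence in their convex hull, which is impossible for an extreme point. So they span a simplex in which every vertex projects into the opposite facet. This is a simplex with no obtuse dihedral angle, and all faces of such a simplex have the same property [10].

It follows that, for every non-empty $S$ with $|S|\le s$, each column projects into the convex hull of the columns in $S$. For $\eta\in V_S$, every value $\eta(l)$ is then a convex combination of the values on $S$. Thus (3) holds and $A$ is $s$-faithful. Proposition 4.1 gives $n-1$ vectors with coherence at most $4/k$. ∎

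**Corollary 5.2.** *If $k\ge17$ and $m\ge k^2$, then*

$$\Bigl\lfloor\exp\Bigl(\frac{m}{64k^2}\Bigr)\Bigr\rfloor\le E(m,k)\le\exp\Bigl(\frac{Cm\log k}{k^2}\Bigr).$$

*If $4\sqrt m<k\le m$, then*

$$m+1\le E(m,k)\le1+\frac{m}{1-16m/k^2}.$$

*Proof.* The first lower bound follows from Lemma A.1(i). Let $N=L(m,4/k)$. Either $N<k^2/64$, or Theorem A.2 gives $\log N\le Cm\log k/k^2$. In both cases the first upper bound follows.

For the second statement, the regular simplex gives the lower bound. Inequality (A.1) gives $N\le m(1+16N/k^2)$, and hence the upper bound. ∎

**Remark 2.** Erdős-antipodal sets are also antipodal of rank $k$ in the affine sense of [14], so our lower bounds hold for that notion too. Our upper bounds use orthogonality, and we do not claim them in the affine case.

## 6. Conclusions

We showed that the first maximal violating pair is correct for all sparse signals exactly when the zero-sum lasso recovers all sparse sign patterns. We then determined how many samples the best design needs for this. The order is quadratic in $s$ for one constraint and quartic in $s$ for at least $s^3$ groups of size at least $s$. Formula (2) covers all intermediate cases.

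These are worst-case statements about exact selection by (1). They do not concern estimation error or procedures that threshold the solution, and we have not optimized the constants.

When $n$ is superpolynomial in $s$, the factor $\Lambda$ separates our bounds. In Corollary 5.2, and in Proposition 4.7 for equal groups of size at most $s$, the remaining gap is a factor $\log k$ or $\log s$. It is inherited from the bounds on $L(m,\delta)$ in Appendix A. Finding the exact logarithmic factor for a few very large groups remains open, as does the case of overlapping groups.

## Appendix A. Almost orthogonal vectors

Let $v_1,\dots,v_N$ be unit vectors in $\mathbb R^m$. Their Gram matrix has trace $N$ and rank at most $m$. Applying the Cauchy–Schwarz inequality to its eigenvalues gives the bound of Welch [19]:

$$
N^2\le m\sum_{i,l=1}^N(v_i^Tv_l)^2.
\tag{A.1}
$$

We use two standard constructions. The first takes random vertices of a cube, as was done for acute sets in [9]. The second is due to DeVore [7].

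**Lemma A.1.** *Let $n\ge2$ and $0<\delta<1$. There are $n$ unit vectors with coherence at most $\delta$:*

*(i) in every dimension $m\ge4\delta^{-2}\log n$;*

*(ii) in dimension at most $C\delta^{-2}\lceil\log n/\log s\rceil^2$, if $s\ge2$ and $\delta\le1/s$.*

*Proof.* (i) Choose the vectors independently and uniformly from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-m\delta^2/2}\le2/n^2$. There are fewer than $n^2/2$ pairs.

(ii) Let $d=\lceil\log n/\log s\rceil$, and choose a prime $p$ with $d/\delta\le p\le4d/\delta$. Take the normalized indicator vectors in $\mathbb R^{p^2}$ of the graphs of the polynomials of degree at most $d$ over $\mathbb F_p$. Two graphs share at most $d$ points, so the coherence is at most $d/p\le\delta$. There are $p^{d+1}\ge s^d\ge n$ vectors. ∎

The following converse is [2, Theorem 1.1], applied to a Gram matrix.

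**Theorem A.2 (Alon).** *If $N$ unit vectors in $\mathbb R^m$ have coherence at most $\delta$, where $1/(2\sqrt N)\le\delta<1/4$, then*

$$m\ge\frac{c\,\log N}{\delta^2\log(1/\delta)}.$$
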